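# On the Precision of Noise Rates Needed for Learning with Attribute Noise in Membership Queries

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bshouty and Feldman showed that decision trees are learnable, and DNF expressions weakly learnable, with respect to the uniform distribution from membership queries corrupted by product attribute noise. Unless all the noise rates are equal, their analysis assumes estimates of the rates with inverse-polynomial precision. We study how far this assumption can be relaxed when the rates are bounded away from $1/2$. The answers for the two classes are exponentially far apart.

For decision trees of size $s$ and error $s^{-O(1)}\le\epsilon<1/32$, precision $\Theta(1/\log s)$ is necessary and sufficient. With a coarser precision $\delta$, the best expected correlation with the target that can be guaranteed is $s^{-\Theta(\delta)}$, even with unlimited queries.

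Our main result is that DNF expressions do require inverse-polynomial precision. Fix $C>0$ and a positive noise rate $\nu$, and let $\epsilon=s^{-C}$. Learning $s$-term DNF with error $\epsilon$ takes $s^{\Omega(\log\log s/\log\log\log s)}$ queries, even if every rate is known to lie within $\epsilon^{1-o(1)}$ of $\nu$. The bound is unconditional and allows arbitrary hypotheses. The exponent of $\epsilon$ is optimal, since precision of order $\epsilon/(s\log(s/\epsilon))$ permits learning in polynomial time.

## 1. Introduction and Overview

Membership queries make decision trees [KM93] and DNF expressions [Ja97] efficiently learnable with respect to the uniform distribution. Bshouty and Feldman [BF02] asked what remains of these results when the learner has imperfect control over its queries. In their model of *product attribute noise*, the oracle flips the $i$-th bit of each query with probability $p_i$ and then evaluates the target.

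This noise multiplies each Fourier coefficient of the target by a factor determined by the rates. The Bounded Sieve of [BF02] finds the large low-degree coefficients and divides these factors out, so it has to be told the rates. Bshouty and Feldman give two relaxations. Estimates of inverse-polynomial precision suffice (their Remark 24), and no estimate is needed if all the rates are equal (their Theorems 26 and 28).

Their proof of the second relaxation for trees suggests that estimates might never be needed. A wrong guess of the common rate yields a function of the wrong norm, and so can be detected. With $n$ unknown rates one has much more than the norm to work with, since the target is Boolean at each of $2^n$ points. We show that this information is insufficient, and we measure how much must be supplied in advance.

Throughout, the rates are bounded by a constant smaller than $1/2$. We say that they are known with *precision* $\delta$ if the learner is given, for every $i$, an interval of length $\delta$ containing $p_i$.

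We first consider decision trees of size $s$. Precision $c/\log(s/\epsilon)$, for a small constant $c$, suffices for learning with error $\epsilon$ in polynomial time (Theorem 3). At precision $19/\log s$, two trees that disagree on $1/16$ of the inputs can have *exactly the same* noisy oracle (Theorem 7). Beyond this threshold the best expected correlation with the target is $s^{-\Theta(\delta)}$, up to constant factors.

For DNF expressions one might expect the same threshold. Indeed, at precision $c/\log(s/\epsilon)$ the noisy oracle still determines an $s$-term DNF up to error $\epsilon$ (Lemma 8). Nevertheless, polynomially many queries cannot extract this information, even at an exponentially finer precision.

Specifically, fix $C>0$ and a positive rate $\nu$, and let $\epsilon=s^{-C}$. We construct two $s$-term DNF expressions that disagree on at least a $4\epsilon$ fraction of the inputs, each with its own rates in $[\nu,\nu+\epsilon^{1-o(1)}]$. Distinguishing their oracles takes
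$$s^{\Omega(\log\log s/\log\log\log s)}$$
queries (Theorem 13). This gives a sharp exponent (Corollary 14). For every fixed $0<\gamma<1$, DNF expressions with at most $\epsilon^{-\gamma/2}$ terms are learnable in polynomial time at precision $\epsilon^{1+\gamma}$, and require superpolynomially many queries at precision $\epsilon^{1-\gamma}$.

The construction has two parts. First, a small change in the rates of a few address variables adds to the target a small multiple of a signed sum of CNF formulae. Second, we find a short signed sum for which this small multiple has the same low-degree Fourier coefficients as the indicator of a set. The change of rates thus imitates flipping the target on that set. The imitation fails only at high degrees, which the constant noise on the other variables conceals.

### 1.1 Relation to Other Works

Goldman and Sloan [GS95] proved that product noise of unknown rates is an obstacle to distribution-independent learning. Cheraghchi et al. [CGJ+20] extended the obstacle to list learning. These lower bounds use the learner's uncertainty about the input distribution. In our setting the distribution is uniform and the learner chooses its queries.

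Bshouty, Jackson and Tamon [BJT03] proved lower bounds for uniform random examples in terms of the distance between noisy versions of two targets under one noise distribution. We use the same two-target principle, but with two different noise distributions. Arpe and Reischuk [AR07] studied juntas under attribute noise. Their impossibility result uses noise that is not a product distribution. The recent agnostic DNF learner of Gheorghiu [Ghe27] measures error against the noisy labels, whereas we measure it against the noise-free target.

Kalai, Samorodnitsky and Teng [KST09] showed that a DNF expression can be approximated from its large low-degree Fourier coefficients. Feldman [Fel12] gave a simpler algorithm. Combined with the Bounded Sieve, either algorithm strongly learns DNF when the rates are known. Theorem 4 only records the precision that this combination needs. Likewise, Theorem 3 is essentially a new analysis of the algorithm of [BF02]. Our main contributions are the lower bounds.

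Several ingredients are classical. Lemma 5 uses the connection between quadratic forms and two-weight codes (see [CK86]). Section 5 uses the syndrome map of the Hamming code, truncated inclusion–exclusion (cf. [LN90]) and Tseitin's parity constraints on a graph [Ts68]. Conjunctions of parities on disjoint blocks are familiar examples of small formulae with Fourier weight at high degrees (cf. [Man95]).

### 1.2 Organization

Section 2 defines the model. Section 3 gives the algorithms against which our lower bounds should be compared. The lower bounds for decision trees and for DNF expressions are proved in Sections 4 and 5, respectively.

## 2. Definitions and Notation

### 2.1 General Notation

Boolean functions map $\{0,1\}^n=\mathbb F_2^n$ to $\{-1,1\}$, with $1$ representing TRUE. Probabilities and expectations over inputs are uniform. We write $\mathbf 1_Q$ for the $0/1$ indicator of a set $Q$, and $[k]$ for $\{1,\dots,k\}$. The symbol $\log$ denotes the binary logarithm.

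The size of a tree is its number of leaves, and the size of a DNF expression is its number of terms. A hypothesis $h$ has *error* $\Pr[h\ne f]$ and *correlation* $\mathbf E[hf]$. An algorithm *learns with error* $\epsilon$ if, with probability at least $2/3$, its hypothesis has error at most $\epsilon$.

### 2.2 The Fourier Transform

Let $\chi_a(x)=(-1)^{a\cdot x}$ and $\hat\phi(a)=\mathbf E[\phi\chi_a]$. The *degree* of this coefficient, and of the linear form $a\cdot x$, is the Hamming weight $|a|$. Put $L_1(\phi)=\sum_a|\hat\phi(a)|$.

We write $\phi\equiv_K\psi$ if $\phi$ and $\psi$ have the same coefficients of degree at most $K$. This relation is preserved by linear combinations. It is also preserved when both sides are multiplied by a function of a disjoint set of variables.

Let $Q$ be a linear subspace, defined by the vanishing of some linear forms. We say that a form *belongs to* $Q$ if it is a sum of these forms. Then
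$$\widehat{\mathbf 1_Q}(a)=\begin{cases}\Pr[Q]&\text{if }a\cdot x\text{ belongs to }Q,\\0&\text{otherwise.}\end{cases}\tag{1}$$
Translation changes only the signs of coefficients, so $L_1(\mathbf 1_Q)=1$ for every nonempty affine subspace $Q$.

A tree $f$ of size at most $s$ satisfies the standard bounds
$$L_1(f)\le s,\qquad\sum_{|a|>d}\hat f(a)^2\le s2^{-d},\qquad\sum_a|a|\hat f(a)^2\le\log s.\tag{2}$$
The first follows by summing over the leaves. The second holds because the leaves of depth at most $d$ contribute a polynomial of degree at most $d$, and the other leaves have total probability at most $s2^{-d}$. The third sum is the average sensitivity. It is at most the average depth, which equals the entropy of the leaf reached.

### 2.3 The Noise Model

On a query $x$, the oracle $\mathrm{MEM}^p(f)$ returns $f(x\oplus b)$. The bits $b_i$ are independent, equal $1$ with probability $p_i$, and are drawn afresh for each query.

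We fix a constant $0<\eta<1/2$ bounding all the rates. A learner with *precision* $\delta\le\eta$ is given $s$, $\epsilon$ and a vector $q\in[0,\eta]^n$. It must succeed for every $p\in[0,\eta]^n$ satisfying $q_i\le p_i\le q_i+\delta$.

We call $t_i=-\ln(1-2p_i)$ the *strength* of the noise on attribute $i$. Raising a strength by $\theta$ raises the rate by at most $\theta/2$. Raising a rate by $\delta$ raises the strength by at most $\Lambda\delta$, where $\Lambda=2/(1-2\eta)$.

For any $t\in\mathbb R^n$, possibly with negative entries, define
$$T_t\phi=\sum_ae^{-\sum_it_ia_i}\hat\phi(a)\chi_a.$$
Then $T_tT_{t'}=T_{t+t'}$. If $t$ is the strength vector of $p$, the answer of $\mathrm{MEM}^p(f)$ at $x$ is a random sign with mean $T_tf(x)$. Thus $T_tf$ describes the oracle completely.

**Lemma 1** *Suppose that $\Pr[f\ne g]>2\epsilon$, and that strength vectors $t,t'$ satisfy $|T_tf(x)-T_{t'}g(x)|\le\beta$ for all $x$. An algorithm that, on the same input, learns with error $\epsilon$ from each of the two oracles needs at least $2/(3\beta)$ queries. If $\beta=0$, no such algorithm exists.*

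**Proof:** No hypothesis is within $\epsilon$ of both targets. Hence the output distributions of the two runs are at variation distance at least $1/3$. On the other hand, the runs can be coupled so that each query separates them with probability at most $\beta/2$. $\square$

## 3. Learning with Approximate Noise Rates

In this section $t$ is the strength vector of $p$, and $\tau$ is $t$ minus the strength vector of $q$. Thus $0\le\tau_i\le\Lambda\delta$. Offsetting the known part of the noise leaves the function $F=T_\tau f$. We use the Bounded Sieve [BF02, Theorem 23] in the following form.

**Lemma 2** *In time polynomial in $n$, $2^d$, $1/\xi$ and $\log(1/\beta)$ one can compute a polynomial $G$ of degree at most $d$ such that, with probability at least $1-\beta$, it has at most $9/\xi^2$ nonzero coefficients and*
$$|\hat G(a)-\hat F(a)|\le\min\{\xi,|\hat F(a)|\}\qquad\text{for all }|a|\le d.$$

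**Proof:** Repeated queries estimate $T_tf$ at any point. The Kushilevitz–Mansour algorithm for real-valued functions [BF02, Remark 7] therefore estimates all the coefficients of $T_tf$ within $(1-2\eta)^d\xi/3$, with unlisted coefficients estimated by zero. For $|a|\le d$, division by $\prod_{i:a_i=1}(1-2q_i)$ gives $\hat F(a)$ within $\xi/3$.

Move each estimate towards zero by $2\xi/3$, stopping at zero. The result lies between $0$ and $\hat F(a)$ and is within $\xi$ of $\hat F(a)$. It is nonzero only if $|\hat F(a)|>\xi/3$, so Parseval's identity bounds the number of nonzero coefficients. $\square$

### 3.1 Learning Decision Trees

The function $F$ need not be close to $f$. It is enough that it has the right sign.

**Theorem 3** *Let the target be a decision tree of size at most $s$.*

1. *If $\delta\le1/(2\Lambda\lceil\log(10s/\epsilon)\rceil)$, it can be learned with error $\epsilon$ in time polynomial in $n$, $s$ and $1/\epsilon$.*
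2. *For every $\delta$, a hypothesis of expected correlation at least $\frac14e^{-\Lambda\delta\log s}$ can be found in time polynomial in $n$ and $s$.*

**Proof:** Apply Lemma 2 with $d=\lceil\log(10s/\epsilon)\rceil$ and $\xi=2^{-d}$. Since $|\hat F(a)|\le|\hat f(a)|$, the bounds (2) give, whatever the value of $\delta$,
$$\mathbf E[(G-F)^2]\le\xi s+s2^{-d}\le\epsilon/5.\tag{3}$$

For the first part, let $x$ reach a leaf of depth at most $d$. Noise of strength $\tau$ flips some variable on its path with probability at most $d\Lambda\delta/2\le1/4$. Hence $f(x)F(x)\ge1/2$, and $\mathrm{sign}(G)$ can err at $x$ only if $|G(x)-F(x)|\ge1/2$. By (3), the error of $\mathrm{sign}(G)$ is at most $s2^{-d}+4\epsilon/5\le\epsilon$.

For the second part, let $\lambda=e^{-\Lambda\delta\log s}$, which is at least $s^{-O(1)}$. By Jensen's inequality and (2),
$$\mathbf E[fF]\ge\sum_a\hat f(a)^2e^{-\Lambda\delta|a|}\ge\lambda.$$
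Compute $G$ with $\epsilon=\lambda^2$ and $\beta=\lambda/8$. Output $\mathrm{sign}(G-U)$, where the number $U$ is uniform in $[-1,1]$. The average of this hypothesis over $U$ is $G$ truncated to $[-1,1]$. Truncation does not increase the distance to $F$, so by (3) this average has correlation at least $\lambda/2$ with $f$. Accounting for failure leaves $(1-\lambda/8)\lambda/2-\lambda/8\ge\lambda/4$. $\square$

### 3.2 Learning DNF Expressions

We use two results of Feldman [Fel12, Sections 3 and 4].

- Given $O(1/\gamma^2)$ nonzero estimates that approximate, within $\gamma$, all the coefficients of degree at most $d$ of a Boolean $f$, one can find $g:\{0,1\}^n\to[-1,1]$ whose coefficients of degree at most $d$ are within $5\gamma$ of those of $f$. The algorithm succeeds with any desired constant probability in time polynomial in $n$ and $1/\gamma$.
- If $f$ is an $s$-term DNF and $d=\lfloor\log(s/\epsilon')\rfloor$, every such $g$ satisfies $\mathbf E|f-g|\le5\gamma(2s+1)+4\epsilon'$.

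**Theorem 4** *If $\delta\le\epsilon/(60\Lambda s\log(8s/\epsilon))$, then $s$-term DNF can be learned with error $\epsilon$ in time polynomial in $n$, $s$ and $1/\epsilon$.*

**Proof:** Take $\epsilon'=\epsilon/8$ and $\gamma=\epsilon/(30s)$. For $|a|\le d$ we have $|\hat F(a)-\hat f(a)|\le\Lambda\delta d\le\gamma/2$. Lemma 2 with $\xi=\gamma/2$ thus supplies the required estimates. The error of $\mathrm{sign}(g)$ is at most $\mathbf E|f-g|\le\epsilon$. $\square$

## 4. Limitations for Decision Trees

### 4.1 Two Functions with the Same Oracle

We begin with a Boolean function that uniform attribute noise turns into a multiple of a different Boolean function.

**Lemma 5** *There are Boolean functions $f_0,f_1$ on 16 variables such that $\Pr[f_0\ne f_1]=1/16$ and*
$$T_tf_1=\frac{f_0}{6\sqrt3}\qquad\text{for }t=\left(\tfrac{\ln3}4,\dots,\tfrac{\ln3}4\right).$$

**Proof:** On $\mathbb F_2^4$ let $b(z)=(-1)^{z_1z_2+z_3z_4}$. Summing over each pair of coordinates separately gives $\hat b(a)=b(a)/4$. Let $b'$ be $b$ with its value at $0$ changed from $1$ to $-1$. Then $\hat{b'}(a)=b(a)/4-1/8$. The ratio $\hat{b'}(a)/\hat b(a)$ is therefore $1/2$ when $b(a)=1$ and $3/2$ when $b(a)=-1$.

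Take a variable $x_v$ for each $v\in\mathbb F_2^4$, and define
$$z(x)=\sum_vx_vv,\qquad\pi(x)=\prod_vb(v)^{x_v},\qquad f_0=\pi\cdot b(z),\qquad f_1=\pi\cdot b'(z).$$
The two functions differ exactly when $z(x)=0$, which has probability $1/16$.

The function $\pi(x)(-1)^{a\cdot z(x)}$ is the parity of those $x_v$ for which $b(v)(-1)^{a\cdot v}=-1$. Since $\sum_vb(v)(-1)^{a\cdot v}=4b(a)$, its degree is $8-2b(a)$. Its coefficient in $T_tf_1$ is thus its coefficient in $f_0$ multiplied by $\frac12\cdot3^{-6/4}$ if $b(a)=1$, and by $\frac32\cdot3^{-10/4}$ otherwise. Both factors equal $1/(6\sqrt3)$. $\square$

**Remark 6** *Multiplying the mean answer by a constant is the effect of classification noise. So $f_1$ with uniform attribute noise of rate about $0.12$ gives the same oracle as $f_0$ with classification noise of rate about $0.45$. Remark 29 of [BF02] tolerates both kinds of noise when their unknown rates coincide. For learning trees, this condition cannot simply be dropped.*

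### 4.2 The Lower Bound

We now spread the difference in rates over many attributes and take the product of independent copies.

**Theorem 7** *Let $0\le\nu<\nu+\delta\le\eta$, $n\ge\log s$ and $k=\lfloor\delta\log s/19\rfloor$. Suppose that the learner knows only that the rates lie in $[\nu,\nu+\delta]$. For every algorithm, regardless of its number of queries, there are a tree of size at most $s$ and such rates for which its expected correlation is at most $(15/16)^k$. If $k\ge1$, no algorithm learns these trees with error $\epsilon<1/32$.*

**Proof:** Let $\ell=\lceil1/(2\delta)\rceil\le1/\delta$. In $f_0$ and $f_1$, replace each variable by the XOR of $\ell$ new variables. Multiply both functions by the parity of $3\ell$ further variables, and call the results $g_0$ and $g_1$.

With $g_0$ associate strength $\ln(6\sqrt3)/(3\ell)$ on each of the last $3\ell$ variables. With $g_1$ associate strength $(\ln3)/(4\ell)$ on each of the first $16\ell$ variables. The remaining strengths are zero. By Lemma 5, both noisy functions equal $g_0/(6\sqrt3)$. They remain equal when we add $-\ln(1-2\nu)$ to every strength. The original strengths were below $1/\ell\le2\delta$, so the resulting rates lie in $[\nu,\nu+\delta]$.

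For $j\in\{0,1\}^k$, let $g_j=\prod_{i=1}^kg_{j_i}(x^{(i)})$, where the $x^{(i)}$ are disjoint blocks. Give block $i$ the rates associated with $g_{j_i}$, and give unused variables rate $\nu$. Each target depends on at most $19\ell k\le\log s$ variables, so it has a tree of size at most $s$. All $2^k$ oracles coincide.

Choose $j$ uniformly. The hypothesis $h$ is independent of $j$, and therefore
$$\mathbf E[hg_j]\le\mathbf E_x\prod_{i=1}^k\left|\frac{g_0(x^{(i)})+g_1(x^{(i)})}2\right|=(15/16)^k.$$
For the last claim, apply Lemma 1 to two indices $j$ that differ in one position. $\square$

## 5. Limitations for DNF Expressions

We first observe that identical oracles cannot separate DNF expressions from decision trees.

**Lemma 8** *Let $f,g$ be $s$-term DNF expressions with $T_tf=T_{t'}g$. If $|t_i-t'_i|\le1/d$ for all $i$, then $\Pr[f\ne g]\le2s2^{-d}$.*

**Proof:** Let $x$ satisfy a term of $f$ with at most $d$ variables. Write $t'-t=\alpha+\beta$, where $\alpha$ is supported on these variables and $\beta$ on the others. Then $T_\alpha g=T_{-\beta}f$. The right side equals $1$ at $x$, because $f$ is constant on the subcube of the term.

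In the maximum norm, each one-variable factor of $T_\alpha$ differs from the identity by at most $e^{1/d}-1$. So $T_\alpha$ differs from the identity by at most $e-1<2$, which forces $g(x)=1$. The same argument applies with $f$ and $g$ exchanged. Hence the functions can differ only at points that satisfy a term of length greater than $d$. $\square$

We therefore look for two oracles that differ only in their high-degree coefficients.

### 5.1 From a Linear Relation to a Pair of Targets

**Lemma 9** *Let $E,Q_1,\dots,Q_M$ be nonempty affine subspaces of $\{0,1\}^{n'}$, with every $Q_i$ disjoint from $E$. Suppose that the complement of each of these sets has a DNF of size at most $S$, where $S\ge1$, and that*
$$\mathbf 1_E\equiv_K\kappa\sum_{i=1}^M\sigma_i\mathbf 1_{Q_i},\qquad\sigma_i\in\{-1,1\},\quad0<\kappa\le\frac1{4M}.\tag{4}$$
*Then for every $0\le\nu<1/2$ there are DNF expressions $f,g$ of size at most $2^{4M}S^2$ on at most $n'+4M$ variables, and strength vectors $t,t'$ with rates in $[\nu,\nu+2\kappa]$, such that*
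$$\Pr[f\ne g]=\Pr[E]\qquad\text{and}\qquad|T_tf-T_{t'}g|\le5(1-2\nu)^K\ \text{ everywhere.}$$

**Proof:** Let $y$ denote the given $n'$ variables. Choose a power of two $N$ with $2M\le N<4M$, and let $V=\mathbb F_2^{\log N}$. Introduce a variable $x_v$ for each $v\in V$. Define the *address* $z(x)=\sum_vx_vv$ and its sign $\sigma(z)=(-1)^{z_1}$.

Assign to each $i\in[M]$ a different address $z$ with $\sigma(z)=\sigma_i$, and put $Q(z)=Q_i$. At unassigned addresses put $Q(z)=\emptyset$. Define
$$Z(z,y)=\mathbf 1_{Q(z)}(y)+\frac{1-\sigma(z)}2\mathbf 1_E(y),\qquad Z'(z,y)=\mathbf 1_{Q(z)}(y)+\frac{1+\sigma(z)}2\mathbf 1_E(y).$$
By disjointness, both functions are $0/1$-valued. Let $f=1-2Z(z(x),y)$ and $g=1-2Z'(z(x),y)$. Since $Z'-Z=\sigma\mathbf 1_E$, they differ exactly when $y\in E$.

For fixed $x$, each of $f,g$ is true on the complement of $Q(z)$ or on the complement of $Q(z)\cup E$. Either set has a DNF of size at most $S^2$. Listing all the values of $x$ gives size at most $2^NS^2$.

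We next choose a change of strengths that affects only one character of the address. Let $\tau$ equal $\theta(-1)^{v_1}$ on $x_v$ and zero on $y$, where $\theta>0$ is specified below. The character $(-1)^{a\cdot z(x)}$ is the parity of the $x_v$ with $a\cdot v=1$. The sum of $\tau$ over these variables is
$$\theta\sum_v(-1)^{v_1}\frac{1-(-1)^{a\cdot v}}2=\begin{cases}-\theta N/2&\text{if }a=(1,0,\dots,0),\\0&\text{otherwise.}\end{cases}$$
Thus $T_\tau$ multiplies the character $\sigma$ by $c=e^{\theta N/2}$ and fixes all the others. Consequently,
$$T_\tau Z=Z+(c-1)\sigma H,\qquad H(y)=\mathbf E_z[\sigma(z)Z(z,y)]=\frac1N\sum_i\sigma_i\mathbf 1_{Q_i}(y)-\frac12\mathbf 1_E(y).$$

Let $\rho=N\kappa\le1$ and $\Psi=\kappa\sum_i\sigma_i\mathbf 1_{Q_i}-\mathbf 1_E$. Then
$$H=\frac\Psi\rho+\frac{2-\rho}{2\rho}\mathbf 1_E.$$
Choose $\theta$ so that $c-1=2\rho/(2-\rho)$. This gives $\theta\le2(c-1)/N\le4\kappa$ and
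$$T_\tau Z-Z'=\frac2{2-\rho}\,\sigma\Psi.$$
By (4), $\Psi\equiv_K0$. Also $L_1(\Psi)\le\kappa M+1\le5/4$. Hence $T_\tau f-g\equiv_K0$ and $L_1(T_\tau f-g)\le5$.

Finally, start with strength $-\ln(1-2\nu)$ on every variable. Obtain $t$ by adding $\theta$ on the $x_v$ with $v_1=0$, and obtain $t'$ by adding $\theta$ on those with $v_1=1$. All the rates lie in $[\nu,\nu+2\kappa]$, and $t-t'=\tau$. Therefore $T_tf-T_{t'}g=T_{t'}(T_\tau f-g)$. The operator $T_{t'}$ multiplies each coefficient of degree above $K$ by at most $(1-2\nu)^K$, which proves the bound. $\square$

The size of these expressions is exponential in $M$. So we need a relation (4) with only $O(\log s)$ summands, in which $\kappa$ is nearly as small as $\Pr[E]$ and $K$ is much larger than $\log s$.

### 5.2 A Relation with Unequal Coefficients

Fix integers $k>r\ge1$ and $D\ge1$. Let $m=2r+1$, let $w\ge6mrD$ be a multiple of $m$, and put $K=rw/16$. For a set $A$ of indices, $e^A$ denotes its characteristic vector.

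**Lemma 10** *For every $j>r$ there are integers $c^j_A$, indexed by the sets $A\subseteq[j]$ with $|A|\le r$, such that $\sum_A|c^j_A|\le(2j+1)^r$ and every multilinear polynomial $R(e)=\sum_{B\subseteq[j]}R_B\prod_{i\in B}e_i$ satisfies*
$$\sum_Ac^j_AR(e^A)=\sum_{|B|\le r}R_B.$$
*In particular, this sum equals $R(1,\dots,1)$ when $R$ has degree at most $r$.*

**Proof:** Sum the identities $R_B=\sum_{A\subseteq B}(-1)^{|B|-|A|}R(e^A)$ over $|B|\le r$. The total number of summands is $\sum_{i\le r}\binom ji2^i\le(2j+1)^r$. $\square$

A *$d$-bit symbol of length $\ell$* is a linear map from a block of $\ell$ variables to $\mathbb F_2^d$ such that every nonzero linear form in its $d$ bits has degree at least $\ell/4$ in the variables. Such a map exists whenever $\ell\ge6d$. Indeed, by Hoeffding's inequality a random linear map fails with probability at most $2^de^{-\ell/8}<1$. Different symbols will always use disjoint blocks, so their values are uniform and independent.

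Take $(D+1)$-bit symbols $\omega_1,\dots,\omega_k$ of length $w$. Let $E_0$ be the set on which all of them vanish. For $A\subseteq[k]$ with $|A|\le r$, let
$$P_A=\{\omega_i=0\text{ for }i\in A,\ \text{ and the first bit of }\omega_i\text{ is }1\text{ for }i\notin A\}.$$
Since $k>r$, each $P_A$ is disjoint from $E_0$.

**Lemma 11** $\displaystyle\ \mathbf 1_{E_0}\equiv_K\sum_Ac^k_A\,2^{-D(k-|A|)}\,\mathbf 1_{P_A}.$

**Proof:** Let $a_i$ be the indicator of $\omega_i=0$. Let $b_i$ be $2^{-D}$ times the indicator that the first bit of $\omega_i$ is $1$. Both have mean $2^{-D-1}$, so all the nonzero coefficients of $a_i-b_i$ have degree at least $w/4$.

Apply Lemma 10 at each input to $R(e)=\prod_i(b_i+e_i(a_i-b_i))$. It shows that the difference between the two sides of the claim is
$$\sum_{|B|>r}\ \prod_{i\in B}(a_i-b_i)\prod_{i\notin B}b_i.$$
The blocks are disjoint, so every nonzero coefficient of this sum has degree greater than $rw/4$. $\square$

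### 5.3 Equalizing the Coefficients

The relation of Lemma 11 is short and has small coefficients. However, the powers of two in it vary by a factor of $2^{Dr}$, and equalizing them by repeating summands would make $M$ far too large. Instead we construct a set $W$ whose indicator can be *divided* by a large power of two, up to high degrees, using a short integer combination of other sets. The source of the division is a linear dependency among the constraints of $W$ that low-degree forms do not detect.

Let $d=rD$. On new variables, take a $d$-bit symbol $y_{ij}=y_{ji}$ of length $w/m$ for each pair of distinct $i,j\in[m]$. Take also a $d$-bit symbol $y_i$ of length $w$ for each $i\in[m]$. Define
$$u_i=\sum_{j\ne i}y_{ij},\qquad W=\{u_1=\dots=u_m=0\}.$$
In each bit position the $m$ forms $u_i$ sum to zero. Any $m-1$ of them are independent, since each contains its own edge to the omitted vertex. Hence $\Pr[W]=2^{-d(m-1)}$.

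Given an integer $0\le h\le d$, call the first $h$ bits of a vector its *head* and the remaining bits its *tail*. For $B\subseteq[m]$ with $|B|\le r$, let $W_{B,h}$ be the subspace defined by
$$\mathrm{tail}(u_i)=0\ \ (i\in[m]),\qquad\mathrm{head}(u_i)=0\ \ (i\in B),\qquad\mathrm{head}(y_i)=0\ \ (i\notin B).$$

**Lemma 12** *For every integer $0\le h\le rD$,*
$$2^{-h}\mathbf 1_W\equiv_K\sum_Bc^m_B\,\mathbf 1_{W_{B,h}}.$$

**Proof:** The equations of $W_{B,h}$ have rank $m$ in each head position and rank $m-1$ in each tail position. Thus $\Pr[W_{B,h}]=2^{-h}\Pr[W]$ for every $B$. By (1), it suffices to show that every linear form $\alpha$ of degree at most $K$ satisfies
$$\mathbf 1[\alpha\text{ belongs to }W]=\sum_Bc^m_B\,\mathbf 1[\alpha\text{ belongs to }W_{B,h}].\tag{5}$$

Both sides vanish unless
$$\alpha=\sum_i\phi_i\cdot u_i+\sum_i\beta_i\cdot y_i=\sum_{i<j}(\phi_i+\phi_j)\cdot y_{ij}+\sum_i\beta_i\cdot y_i$$
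for some $\phi_i,\beta_i\in\mathbb F_2^d$ with $\mathrm{tail}(\beta_i)=0$. Such a form determines the $\beta_i$, and it determines the $\phi_i$ up to adding one vector to all of them. Choose this vector so that $0$ is a most frequent value among the $\phi_i$. Let
$$I=\{i:\mathrm{head}(\phi_i)\ne0\},\qquad J=\{i:\beta_i\ne0\}.$$

Every nonzero value occurs at most $m/2$ times among the $\phi_i$. So each $i\in I$ has $\phi_i+\phi_j\ne0$ for at least $m/2$ indices $j$. It follows that at least $|I|m/4$ symbols $y_{ij}$ occur in $\alpha$, each contributing at least $w/(4m)$ to its degree. Each $i\in J$ contributes at least $w/4$. The degree is therefore at least $(|I|+|J|)w/16$, and so $|I|+|J|\le r$.

The form belongs to $W$ exactly when $J=\emptyset$. It belongs to $W_{B,h}$ exactly when $J\cap B=\emptyset$ and $\mathrm{head}(\phi_i)$ is the same for all $i\notin B$. Since $|I\cup B|\le2r<m$, this common head can only be zero. The second condition is thus equivalent to $I\subseteq B$.

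Let $R$ be the multilinear polynomial that agrees with $\prod_{i\in I}e_i\prod_{i\in J}(1-e_i)$ on $\{0,1\}^m$. We have shown that the left side of (5) is $R(1,\dots,1)$ and that the right side is $\sum_Bc^m_BR(e^B)$. The degree of $R$ is at most $r$, so the two sides are equal by Lemma 10. $\square$

### 5.4 The Lower Bound

**Theorem 13** *Fix constants $0<\nu<\eta$ and $C>0$. For every sufficiently large $s$, with $\epsilon=s^{-C}$, there is $\delta=\epsilon^{1-o(1)}$ for which the following holds. Any algorithm that learns $s$-term DNF on $n\ge\log^2s$ variables with error $\epsilon$, knowing only that the rates lie in $[\nu,\nu+\delta]$, needs*
$$s^{\Omega(\log\log s/\log\log\log s)}$$
*queries. Its running time and the form of its hypothesis are unrestricted.*

**Proof:** Put $E=E_0\cap W$ and $\kappa=2^{-D(k-r)}$. Multiply the relation of Lemma 11 by $\mathbf 1_W$. Then apply Lemma 12 to the summand of $A$, with $h=D(r-|A|)$. The two lemmas concern disjoint sets of variables, so
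$$\mathbf 1_E\equiv_K\kappa\sum_Ac^k_A\,\mathbf 1_{P_A}\,2^{-D(r-|A|)}\mathbf 1_W\equiv_K\kappa\sum_{A,B}c^k_Ac^m_B\,\mathbf 1_{P_A\cap W_{B,D(r-|A|)}}.$$
Repeating each set $|c^k_Ac^m_B|$ times gives a relation of the form (4) with
$$M\le(2k+1)^r(2m+1)^r,\qquad\Pr[E]=2^{-(D+1)k-2r^2D}.$$

The sets on the right are nonempty affine subspaces disjoint from $E$. Each of them, and $E$ itself, is an intersection of $k+m$ conditions: one on each $\omega_i$ and one on each pair $(u_i,y_i)$. Every condition depends on at most $2w$ variables. The complements therefore have DNF expressions of size at most $S=(k+m)4^w$.

It remains to choose the parameters. Let $L=\log s$ and
$$r=\left\lfloor\frac{\log L}{8\log\log L}\right\rfloor,\qquad k=r^3,\qquad w=m\left\lfloor\frac L{6m}\right\rfloor.$$
Let $D$ be the largest integer for which $2^{-(D+1)k-2r^2D}\ge4\epsilon$. Then $D=(1-o(1))CL/r^3$ and $w=(1-o(1))L/6$. For large $s$ we have the following.

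- The requirement $w\ge6mrD$ holds, because $mrD=O(L/r)$.
- The number of summands satisfies $4M\le4(2r^3+1)^r(4r+3)^r\le r^{5r}\le L^{5/8}$.
- We have $\kappa=2^{-(1-o(1))CL}=\epsilon^{1-o(1)}$. In particular, $\kappa\le1/(4M)$ and $\nu+2\kappa\le\eta$.
- The size bound of Lemma 9 is $2^{4M}S^2\le2^{L^{5/8}+O(\log r)+2L/3}\le s$.
- The number of variables is $O(r^3L)$, which is at most $L^2$. Any further variables are irrelevant and receive rate $\nu$.

Set $\delta=2\kappa$. Lemma 9 gives two admissible targets that disagree with probability at least $4\epsilon$. The means of their oracles differ by at most $5(1-2\nu)^K$ at every point. By Lemma 1, the learner needs at least $\frac2{15}(1-2\nu)^{-K}$ queries. Since $K=rw/16=\Omega(r\log s)$ and $\nu$ is a positive constant, this number is $s^{\Omega(r)}$. $\square$

The hard instances use only two rates, and both may be revealed to the learner. The only thing it does not know about the noise is which half of the $o(\log s)$ address variables has the higher rate.

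**Corollary 14** *Fix $0<\gamma<1$, and consider learning DNF expressions of size at most $\epsilon^{-\gamma/2}$ with error $\epsilon$, as $\epsilon\to0$. At precision $\epsilon^{1+\gamma}$ this is possible in time polynomial in $n$ and $1/\epsilon$. At precision $\epsilon^{1-\gamma}$ no number of queries polynomial in $n$ and $1/\epsilon$ suffices.*

**Proof:** For small $\epsilon$, the first precision satisfies the condition of Theorem 4. For the second, apply Theorem 13 with $C=2/\gamma$, $\nu=\eta/2$ and $n=\lceil\log^2s\rceil$. $\square$

## 6. Conclusions and Open Problems

With exactly known rates, decision trees and DNF expressions are both learnable in polynomial time from membership queries with product attribute noise. They differ in how much uncertainty about the rates they tolerate. The inverse-polynomial precision assumed in [BF02] can be relaxed to inverse-logarithmic precision for trees, and no further. For strong learning of DNF it has to remain inverse-polynomial.

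Two quantitative questions are left open. The first is whether the factor $s$ in Theorem 4 is needed, that is, whether precision $\epsilon/\mathrm{polylog}(s/\epsilon)$ already allows polynomial-time learning. The second is the true query complexity in the setting of Theorem 13. Our exponent is limited by the use of one address variable for each summand of (4), and we do not know whether it can be raised to $\Omega(\log s)$.
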